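\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{BASIL: Spectral Risk Minimization at the Rate $n^{2/3}\ep^{-1/3}$,\\ with a Matching Lower Bound under Uniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral risk averages $n$ losses with weights that increase with their ranks. Suppose that the losses are convex, $G$-Lipschitz and $L$-smooth, and that the regularizer is $\mu$-strongly convex. Ge and Jiang's SOREL has a stated sample complexity of $\tO(nK+\kappa)$ for reaching squared distance $\ep$ from the minimizer, where $K=G/(\mu\sqrt\ep)$ and $\kappa=L/\mu$. For the Conditional Value at Risk (CVaR), smoothing and variance reduction lower the first term to $\sqrt nK$. We propose BASIL, which needs only $\tO(n+\kappa+(nK)^{2/3})$ samples for every spectral risk with weights of size $O(1/n)$. The exponent of $1/\ep$ thus drops from $1/2$ to $1/3$. It drops further, to $(r-1)/(3r-2)$, for the $r$-Extremile. We also prove a lower bound for all algorithms whose sample indices do not depend on the observed losses. For $\kappa\le n$ and weights of size $O(1/n)$, our upper and lower bounds match up to logarithms whenever they exceed polylogarithmically many passes. All bounds count evaluations of individual losses and gradients, not arithmetic operations.
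\end{abstract}

\section{Introduction}

A model with a small average training loss can still perform badly on a sizable part of its data. One remedy is to give more weight to the samples on which it does worst. Given losses $\ell_1,\dots,\ell_n:\R^d\to\R$, the spectral risk of a model $w$ is
\[
\sum_{i=1}^n\sigma_i\ell_{[i]}(w),\qquad 0\le\sigma_1\le\dots\le\sigma_n,\qquad \sum_{i=1}^n\sigma_i=1,
\]
where $\ell_{[1]}(w)\le\dots\le\ell_{[n]}(w)$ are the sorted losses. Three spectra $\sigma$ are standard. The $\alpha$-CVaR spreads its weight evenly over the worst $\alpha$-fraction of the samples. The $r$-Extremile has $\sigma_i=(i/n)^r-((i-1)/n)^r$. The Exponential Spectral Risk Measure ($\rho$-ESRM) has $\sigma_i$ proportional to $e^{\rho i/n}$. With the parameter fixed, each of them has $\sigma_n=O(1/n)$.

Ge and Jiang~\cite{sorel} minimize this risk, plus a $\mu$-strongly convex regularizer, for convex, $G$-Lipschitz and $L$-smooth losses. The goal is an output with $\ex\|w-w^\star\|^2\le\ep$. The cost is the \emph{sample complexity}, the number of evaluations of an individual loss and its gradient. We write
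\[
\kappa=\frac L\mu,\qquad K=\frac{G}{\mu\sqrt\ep}.
\]
Their main theorem and its corollary state the bound $\tO(nK+\kappa)$. Other techniques give better bounds in some cases, as Table~\ref{tab:rates} shows. For CVaR, the best bounds we know of take about $\min\{K/\sqrt n,\sqrt\kappa\}$ passes over the data when $K\ge\sqrt n$ and $\kappa\le n$. The term $K/\sqrt n$ is optimal for general nonsmooth finite sums~\cite{ws16}, so one might expect it to be optimal here too. We show that it is not, and we find the correct rate under uniform sampling.

\begin{table}[t]
\caption{Sample complexities, up to logarithms and constants depending on $\alpha,r,\rho$. For $\kappa\le n$, Theorem~\ref{thm:lower} matches our CVaR and Extremile bounds once they exceed polylogarithmically many passes.}
\label{tab:rates}
\begin{center}\small
\begin{tabular}{lll}
\toprule
\bf Method&\bf Spectral risk&\bf Sample complexity\\
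\midrule
SOREL, as stated in~\cite{sorel}&any&$nK+\kappa$\\
Accelerated linearization~\cite{lz23}&any&$n+n\sqrt\kappa$\\
Smoothing with Katyusha~\cite{ru00,katyusha}&$\alpha$-CVaR&$n+\sqrt{n\kappa}+\sqrt nK$\\
\midrule
BASIL&$\alpha$-CVaR&$n+\kappa+\min\{(nK)^{2/3},\,n\kappa^{1/4}\}$\\
BASIL&$r$-Extremile&$n+\kappa+n\min\{(K^2/n)^{\frac{r-1}{3r-2}},\,\kappa^{\frac{r-1}{4r-3}}\}$\\
BASIL&$\rho$-ESRM&$n+\kappa$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Our Contributions.}
We introduce \textbf{B}arrier-\textbf{A}nchored \textbf{S}tochastic \textbf{I}ncremental \textbf{L}inearization (BASIL).
i)~Under the assumption of~\cite{sorel}, BASIL has sample complexity $\tO(n+\kappa+(nK)^{2/3})$ whenever $\sigma_n=O(1/n)$. The $\ep$-dependent term is smaller than that of SOREL by a factor $(nK)^{1/3}$, and smaller than $\sqrt nK$ by a factor $(K^2/n)^{1/6}$. The guarantee also covers the objective value, with high probability.
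ii)~For every spectrum we give an explicit bound in terms of $\sigma$, $K$ and $\kappa$ (Theorem~\ref{thm:main}). It yields the other exponents in Table~\ref{tab:rates} and locates the accuracy at which linear convergence takes over.
iii)~We prove a matching lower bound for every spectrum with $\sigma_n=O(1/n)$ (Theorem~\ref{thm:lower}). It applies to any algorithm that, like SOREL and BASIL, uses full passes and uniformly sampled indices.

BASIL stores past gradients and solves a convex program between evaluations. We make no claim about its running time.

\section{Related work}

\paragraph{Existing Optimization Methods.}
LSVRG~\cite{lsvrg}, Prospect~\cite{prospect} and Drago~\cite{drago} converge linearly when a strongly concave penalty is added on the dual side. Without the penalty, SOREL~\cite{sorel} and the primal-dual methods of Mehta, Diakonikolas and Harchaoui~\cite{mdh25} have rates of order $\ep^{-1/2}$. We quote SOREL from its July 2024 version. Ge and Jiang compare their rate with the lower bound of Ouyang and Xu~\cite{ox21}. That bound concerns methods that see the coupling only through matrix-vector products, so it does not cover methods that store individual gradients.

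CVaR becomes a nonsmooth finite sum after adding one variable~\cite{ru00}. Smoothing this sum and applying Katyusha~\cite{katyusha} gives the third row of Table~\ref{tab:rates}; see~\cite{dp19} for this type of argument. Stochastic subgradient methods have a cost independent of $n$~\cite{levy20} and are preferable at low accuracy. In the convex setting with normalized constants and objective accuracy $\varepsilon$, ball-oracle methods need $\tO(n\varepsilon^{-2/3}+\sqrt n\varepsilon^{-1})$ evaluations for $f$-divergence risks, including CVaR~\cite{ch22}, and $\tO(n\varepsilon^{-1/3}+\varepsilon^{-2})$ for the maximum loss~\cite{cjjs24}.

The closest work in its cost model is that of Lan~\cite{lan15} and Lan and Zhang~\cite{lz23}. They linearize all losses and minimize the risk of the linearizations exactly. With a strongly convex regularizer this takes $O(\sqrt\kappa)$ passes per digit of accuracy~\cite{lz23}.

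\paragraph{Techniques.}
Our first one-step inequality is the dual ascent estimate behind SDCA~\cite{sdca} and MISO~\cite{miso}. Raising the weight of a violated term follows Clarkson~\cite{clarkson} and the width reduction of Christiano et al.~\cite{ckmst}. The look-ahead point in our full passes is that of accelerated bundle methods~\cite{lan15}. The facts about submodular functions that we use are classical~\cite{topkis}. Our lower bound uses a randomized chain as in~\cite{ws16,cjjs21}, a wall function in the spirit of~\cite{bubeck19}, and local smoothing as in~\cite{gn15}.

\section{Algorithm}

For $z\in\R^n$ let $R(z)=\sum_i\sigma_iz_{[i]}=\max_{\la\in\Pi_\sigma}\ip\la z$, where $\Pi_\sigma$ is the convex hull of the permutations of $\sigma$. The function $R$ is monotone and sublinear. With $\ell=(\ell_1,\dots,\ell_n)$, the problem is
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}F(w):=R(\ell(w))+g(w).
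\end{equation}
Its minimizer is $w^\star$ and its value is $F^\star$. We keep the assumption of~\cite{sorel}.

\begin{assumption}\label{as:basic}
Every $\ell_i$ is convex and $G$-Lipschitz on $\R^d$ and has an $L$-Lipschitz gradient. The function $g:\R^d\to\R\cup\{\infty\}$ is proper, closed and $\mu$-strongly convex. Here $G,L,\mu>0$.
\end{assumption}

The algorithm knows $\sigma$, $g$ and the constants. Let $x_0=\arg\min g$. If a point minimizes the sum of $g$ and a convex $G$-Lipschitz function, it lies within $G/\mu$ of $x_0$. Hence $x_0$ is already accurate enough when $K<1$, and we assume $K\ge1$. Inequalities between vectors, the maximum $\vee$, the minimum $\wedge$ and the positive part $(\cdot)_+$ are taken coordinatewise.

\subsection{Challenges in Going below $\sqrt nK$}

This subsection gives intuition only. Let $\Delta\approx\mu\ep$ be the current duality gap, and suppose that we want to halve it in about $T$ passes.

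\paragraph{Samples with Small Dual Weights.}
We keep a lower model $m_i\le\ell_i$ of each loss and solve \eqref{eq:problem} with the models in place of the losses. Adding a tangent of $\ell_i$ at the solution raises the optimal value by about $\la_i$ times the model error, where $\la_i$ is the dual weight of sample $i$. This controls the errors of samples with large weights. A sample with $\la_i\approx0$, however, may have a true loss that belongs near the top of the ranking.

\paragraph{A Barrier with Growing Coefficients.}
We add the barrier $\sum_i\omega_i\ln\la_i$ on the dual side, which lets sample $i$ tolerate an error of about $\omega_i/\la_i$. We increase $\omega_i$ whenever sampling $i$ makes progress. Each sample then exceeds its tolerance during only a $\tO(1/T)$ fraction of the steps, and the averaged excess $U$ satisfies $\|U\|\lesssim K\Delta/T$. The estimate $R(U)\le\|\sigma\|\|U\|$ would now give the familiar $T\approx K/\sqrt n$.

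\paragraph{Carrying a Margin between Stages.}
The improvement comes from passing more than a point to the next stage. We also pass an averaged dual vector $a$, the \emph{anchor}, and the guarantee that each loss can rise by about $\Delta/(na_i)$ at little cost. The next stage enforces $\la\ge a/8$, which gives $\sum_ia_iU_i\lesssim\Delta/T$. The inherited margin therefore absorbs $U_i$ on all but $n/T$ samples. The remaining samples contribute about $\sigma_n\sqrt{n/T}\cdot K\Delta/T$, so $T\approx(K^2/n)^{1/3}$ suffices.

\subsection{The BASIL Algorithm}

Let $\|\sigma\|_{q,k}$ be the $\ell_q$ norm of the $k$ largest weights, with $\|\sigma\|_{q,0}=0$. For an integer $T\ge1$ define
\[
p(T)=\max\Big\{j\in\{0,\dots,n\}:\ \sigma_1+\dots+\sigma_j\le\frac{j\sigma_n}{T}\Big\},\qquad k(T)=\Big\lfloor\frac{p(T)}T\Big\rfloor .
\]
Any $j$ entries of a vector in $\Pi_\sigma$ sum to at least $\sigma_1+\dots+\sigma_j$. Thus at most $p(T)$ of its entries are $\le\sigma_n/T$. Let $T_\sigma$ be the least positive integer $T$ such that
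\begin{equation}\label{eq:cond}
K\|\sigma\|_{2,k(T)}\le T\qquad\text{or}\qquad\kappa\|\sigma\|_{1,k(T)}\le T^3 .
\end{equation}
Since $k(\cdot)$ is nonincreasing, \eqref{eq:cond} holds for every $T\ge T_\sigma$. For $\delta\in(0,1]$ we set
\begin{equation}\label{eq:params}
\begin{gathered}
T=\max\{T_\sigma,\lceil\sigma_n\kappa\rceil\},\qquad p=\max\{p(T),1\},\\
\Delta_0=2\Big(R(\ell(x_0))-\frac1n\sum_{i=1}^n\ell_i(x_0)\Big)+\frac{G^2}\mu,\qquad M=\Big\lceil\log_2\frac{4\Delta_0}{\mu\ep}\Big\rceil,\\
\Lambda=\ln\frac{3n8^M}{\delta},\qquad\beta=\frac1{48\Lambda},\qquad S=\lceil2^{15}\Lambda^2T\rceil .
\end{gathered}
\end{equation}

The model $m_i$ is the maximum of all tangents of $\ell_i$ collected so far. To \emph{cut $i$ at $v$} means to add the tangent $\ell_i(v)+\ip{\nabla\ell_i(v)}{\cdot-v}$ to this collection, which costs one sample. Given an anchor $a\in\Pi_\sigma$ with positive entries and coefficients $\omega\in\R^n_+$, the subproblem is
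\begin{equation}\label{eq:sub}
V=\min_w\max_{\la\in Q}\Big\{g(w)+\ip\la{m(w)}+\sum_{i=1}^n\omega_i\ln\la_i\Big\},\qquad Q=\tfrac18a+\tfrac78\Pi_\sigma\subseteq\Pi_\sigma .
\end{equation}
The objective is closed and strongly convex in $w$, and continuous and concave on the compact set $Q$, so a saddle point exists. Finding one uses no samples. We write $W=\sum_i\omega_i$ and $\Phi=V+\Lambda W$. In Algorithm~\ref{alg}, $V$ and $\Phi$ always refer to the current $m$ and $\omega$.

\begin{algorithm}[t]
\caption{BASIL}\label{alg}
\begin{algorithmic}[1]
\STATE Cut every $i$ at $x_0$. Set the parameters \eqref{eq:params}, and $x=x_0$, $a=\one/n$, $\Delta=\Delta_0$.
\FOR{each of $M$ stages}
\STATE Set $\omega_i=\beta\Delta/p$ if $a_i\le\sigma_n/T$, and $\omega_i=0$ otherwise. Set $\hat x=x$ and $j=0$.
\FOR{each of $8S$ epochs}
\STATE Let $w_{\rm old}$ be the minimizer in \eqref{eq:sub}. Set $\Phi_{\rm old}=\Phi$ and $\tau=1/(S+j+1)$.
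\STATE Cut every $i$ at $(1-\tau)\hat x+\tau w_{\rm old}$.\label{line:full}
\FOR{each of $n$ steps $t$}
\STATE Let $(w_t,\la_t)$ be a saddle point of \eqref{eq:sub}.
\STATE Draw $i_t$ uniformly from $\{1,\dots,n\}$ and cut $i_t$ at $w_t$.
\STATE Let $\gamma$ be the resulting increase of $V$. Set $\omega_{i_t}\leftarrow\omega_{i_t}+\beta\gamma$.
\ENDFOR
\IF{$\Phi-\Phi_{\rm old}\le2\Delta/S$ and $j<7S$}
\STATE Accept the epoch: $\hat x\leftarrow(1-\tau)\hat x+\frac\tau n\sum_{t\text{ in the epoch}}w_t$ and $j\leftarrow j+1$.
\ENDIF
\ENDFOR
\STATE If $j=7S$, set $x=\hat x$ and let $a$ be the mean of $\la_t$ over this stage's accepted epochs.
\STATE $\Delta\leftarrow\Delta/2$.
\ENDFOR
\RETURN $x$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

Define the support function of $Q$ and the dual function of the model by
\[
R_a(z)=\tfrac18\ip az+\tfrac78R(z),\qquad D_m(\la)=\min_w\{g(w)+\ip\la{m(w)}\}.
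\]
For $\la\in\Pi_\sigma$ we have $D_m(\la)\le F^\star$. We begin with a single step. The next lemma bounds the model errors by the progress that individual cuts would make.

\begin{lem}\label{lem:step}
Suppose Assumption~\ref{as:basic} holds, and let $(w,\la)$ be the saddle point at a step of Algorithm~\ref{alg}. Let $\gamma_i$ be the increase of $V$ that cutting $i$ alone at $w$ would cause. Put $\Gamma=\sum_i\gamma_i$ and
\[
y=m(w),\qquad h=\ell(w)-y,\qquad s_i=\omega_i/\la_i,\qquad b_i=G\sqrt{8\gamma_i/\mu},\qquad u=(h-b)_+ .
\]
Then
\begin{align}
\min\{\la_i,1/(2\kappa)\}\,h_i&\le2\gamma_i\qquad\text{for every }i,\label{eq:stepa}\\
g(w)+R_a\big(y+(u\vee s)\big)&\le D_m(\la)+2\Lambda W+\Gamma .\label{eq:stepb}
\end{align}
\end{lem}

Next we state what one stage passes to the next. Define the margin
\[
\xi_i(a,\Delta)=\begin{cases}\beta\Delta/(2pa_i),&a_i\le\sigma_n/(8T),\\0,&\text{otherwise.}\end{cases}
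\]
We call $(x,a,m)$ a \emph{$\Delta$-certificate} if
\begin{equation}\label{eq:cert}
g(x)+R\big(\ell(x)+\xi(a,\Delta)\big)\le D_m(a)+\Delta .
\end{equation}
This implies both $F(x)-F^\star\le\Delta$ and $F^\star-D_m(a)\le\Delta$.

\begin{lem}\label{lem:stage}
Suppose Assumption~\ref{as:basic} holds. If a stage with parameter $\Delta\ge\mu\ep/4$ starts from a $\Delta$-certificate, then it ends with a $(\Delta/2)$-certificate with conditional probability at least $1-(n+1)e^{-\Lambda}$.
\end{lem}

Applying this lemma to the $M$ stages gives our main result.

\begin{theo}\label{thm:main}
Suppose Assumption~\ref{as:basic} holds. For every spectrum $\sigma$, Algorithm~\ref{alg} uses
\[
O\big(n\,(T_\sigma+\sigma_n\kappa)\,\Lambda^3\big)
\]
samples, where $\Lambda=O\big(\log\frac{2n\Delta_0}{\mu\ep\delta}\big)$. Its output satisfies $\ex\|x-w^\star\|^2\le\ep$. Moreover, $F(x)-F^\star\le\mu\ep/4$ with probability at least $1-\delta$.
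\end{theo}

\begin{coro}\label{cor:rates}
If $n\sigma_n\le B$, the sample complexity in Theorem~\ref{thm:main} is
\[
\tO\Big(n+\frac{BL}\mu+\Big(\frac{BnG}{\mu\sqrt\ep}\Big)^{2/3}\Big).
\]
For fixed $\alpha\in(0,1)$, $r>1$ and $\rho>0$,
\[
T_\sigma=\begin{cases}
O\big(1+\min\{(K^2/n)^{1/3},\ \kappa^{1/4}\}\big)&\text{for the $\alpha$-CVaR},\\[2pt]
O\big(1+\min\{(K^2/n)^{\frac{r-1}{3r-2}},\ \kappa^{\frac{r-1}{4r-3}}\}\big)&\text{for the $r$-Extremile},\\[2pt]
O(1)&\text{for the $\rho$-ESRM}.
\end{cases}
\]
If $\kappa\le n$, these three estimates hold with $\Theta$ in place of $O$.
\end{coro}

As an example, take CVaR with $G=L=1$, $\mu=1/n$ and objective accuracy $\mu\ep=n^{-1/2}$. The first three rows of Table~\ref{tab:rates} give $n^{7/4}$, $n^{3/2}$ and $n^{5/4}$ samples, whereas BASIL needs $\tO(n^{7/6})$.

We now turn to optimality. Consider a randomized algorithm that makes $N$ queries $(i,w)\mapsto(\ell_i(w),\nabla\ell_i(w))$ and then outputs a point. We say that it \emph{samples obliviously} if its random seed determines the $N$ indices, regardless of the answers. The query points and the output may depend arbitrarily on earlier answers, and computation is unrestricted. This class contains SOREL and BASIL. It allows any prearranged mixture of uniform sampling, reshuffling and full passes.

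\begin{theo}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge3$ and $n\sigma_n\le B$, and let $G,L,\mu,\ep$ be such that $\kappa\le nT_\sigma$ and $T_\sigma\ge4\cdot10^4B\sqrt{\ln n}$. Then, in a suitable dimension, every algorithm that samples obliviously and makes at most
\[
\frac{c\,nT_\sigma}{B\sqrt{\ln n}}
\]
queries has an output $x$ with $\ex\|x-w^\star\|^2>\ep$ on some instance satisfying Assumption~\ref{as:basic}.
\end{theo}

Under these conditions $\sigma_n\kappa\le BT_\sigma$. For constant $B$, the two theorems therefore show that the sample complexity under oblivious sampling is $nT_\sigma$ up to logarithms. For CVaR with $\kappa\le n$, it is of order $(nK)^{2/3}$ in the range $n\ll K^2\le n\kappa^{3/4}$, and of order $n\kappa^{1/4}$ beyond that range.

\begin{remark}\normalfont
The term $n\sigma_n\kappa$ in Theorem~\ref{thm:main} is not accelerated. Other methods can therefore be better when $\kappa$ is much larger than $n$, or when the spectrum is close to that of the maximum loss. The instances in Theorem~\ref{thm:lower} are high-dimensional, and their regularizer is a quadratic restricted to a polytope. That theorem says nothing about algorithms that choose their indices adaptively.
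\end{remark}

\section{Conclusion}

BASIL lowers the $\ep$-dependent cost of spectral risk minimization to $\tO((nK)^{2/3})$ for all spectra with weights of size $O(1/n)$. It does better when few of the weights are small. For $\kappa\le n$, its sample complexity cannot be improved by more than logarithmic factors under oblivious sampling, once it exceeds polylogarithmically many passes. We leave open the complexity under adaptive sampling, the complexity for $\kappa\gg n$, and whether the saving in samples can be turned into a saving in time.

\appendix

\section{Proofs}

Each stage shrinks the entries of the anchor by a factor of at most $8$. Throughout the algorithm, every $\la\in Q$ therefore has $\la_i\ge8^{-M}/n$, so $-\Lambda\le\ln\la_i\le0$. Define
\[
\Psi(y)=\max_{\la\in Q}\Big\{\ip\la y+\sum_i\omega_i\ln\la_i\Big\},\qquad P(w)=g(w)+\Psi(m(w)).
\]
The function $\Psi$ is convex and monotone, $\Psi(y+c\one)=\Psi(y)+c$ for $c\in\R$, and
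\begin{equation}\label{eq:sandwich}
R_a-\Lambda W\le\Psi\le R_a\le R .
\end{equation}
Thus $P$ is $\mu$-strongly convex and $V=\min P\le F^\star$. We first record two auxiliary lemmas. A function $f$ is \emph{submodular} if $f(y\vee y')+f(y\wedge y')\le f(y)+f(y')$ for all $y,y'$.

\begin{lem}\label{lem:submod}
The functions $R_a$ and $\Psi$ are submodular.
\end{lem}

\begin{proof}
We use two standard facts~\cite{topkis}. First, if $\varphi:\R\to\R$ is convex, then $(v,v')\mapsto\varphi(v-v')$ is submodular. Second, if $f(y,z)$ is submodular and $\inf_zf(y,z)$ is finite for all $y$, then this infimum is submodular in $y$. With $\sigma_0=0$,
\[
R(z)=\sum_{k=1}^n(\sigma_{n-k+1}-\sigma_{n-k})\min_{v\in\R}\Big\{kv+\sum_i(z_i-v)_+\Big\}.
\]
The coefficients are nonnegative, so $R$ and $R_a$ are submodular.

Let $\varphi_i(v)=\max\{\la_iv+\omega_i\ln\la_i:\ a_i/8\le\la_i\le1\}$, a finite convex function. The quantity $\inf_z\{R_a(z)-\ip\la z\}$ is $0$ for $\la\in Q$ and $-\infty$ otherwise. The minimax theorem on the compact box $\prod_i[a_i/8,1]\supseteq Q$ gives
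\[
\Psi(y)=\inf_z\Big\{R_a(z)+\sum_i\varphi_i(y_i-z_i)\Big\}.
\]
The same two facts now apply to $\Psi$.
\end{proof}

\begin{lem}\label{lem:conc}
Let $X_t\in[0,1]$ be a finite adapted sequence that always satisfies $\sum_tX_t\le C$. Let $\ex_{t-1}$ denote expectation given the past. Then $\sum_t\ex_{t-1}X_t\le2(C+\Lambda)$ with probability at least $1-e^{-\Lambda}$.
\end{lem}

\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\ex_{t-1}e^{-X_t}\le\exp(-\ex_{t-1}X_t/2)$. Hence $\exp\big(\sum_t(\frac12\ex_{t-1}X_t-X_t)\big)$ has expectation at most $1$. Markov's inequality gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
Fix $i$, and let $m^+$ be the model after cutting $i$ at $w$.

\emph{Proof of \eqref{eq:stepa}.} The point $w$ minimizes $g+\ip\la m$. So there are $v_j\in\partial m_j(w)$ with $-\sum_j\la_jv_j\in\partial g(w)$. The affine functions $A_j=y_j+\ip{v_j}{\cdot-w}$ satisfy $A_j\le m_j$, and for every $w'$,
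\[
g(w')+\sum_j\la_jA_j(w')+\sum_j\omega_j\ln\la_j\ge V+\frac\mu2\|w'-w\|^2 .
\]
The function $\ell_i-A_i$ is nonnegative, is $L$-smooth, and equals $h_i$ at $w$. Hence $\|\nabla\ell_i(w)-v_i\|^2\le2Lh_i$. For $0\le c\le\la_i$, the function $\la_im_i^+$ is at least $(\la_i-c)A_i$ plus $c$ times the new tangent. Using the same $\la$ in the new subproblem, we get
\[
\gamma_i\ge\min_{w'}\Big\{\frac\mu2\|w'-w\|^2+ch_i+c\ip{\nabla\ell_i(w)-v_i}{w'-w}\Big\}\ge ch_i-c^2\kappa h_i .
\]
The choice $c=\min\{\la_i,1/(2\kappa)\}$ proves \eqref{eq:stepa}.

\emph{Proof of \eqref{eq:stepb}.} Let $e_i$ be the $i$-th unit vector. We first show that
\begin{equation}\label{eq:marginal}
\Psi(y+u_ie_i)-\Psi(y)\le\gamma_i .
\end{equation}
We may assume $u_i>0$. Let $w^+$ be the minimizer after the cut, and put $y'=m(w^+)$ and $y''=m^+(w^+)\ge y'$. Strong convexity of $P$ gives
\begin{equation}\label{eq:gain}
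\gamma_i=P(w^+)-V+\Psi(y'')-\Psi(y')\ge\frac\mu2\|w^+-w\|^2+\Psi(y'')-\Psi(y').
\end{equation}
In particular $G\|w^+-w\|\le b_i/2$. Put $\tilde y=y+(b_i/2)\one$. All tangents are $G$-Lipschitz, so $y'\le\tilde y$ and $y''_i\ge y_i+h_i-b_i/2=\tilde y_i+u_i$. Therefore $y''\vee\tilde y\ge\tilde y+u_ie_i$ and $y''\wedge\tilde y\ge y'$. Submodularity and monotonicity yield
\[
\Psi(y'')-\Psi(y')\ge\Psi(\tilde y+u_ie_i)-\Psi(\tilde y)=\Psi(y+u_ie_i)-\Psi(y).
\]
Together with \eqref{eq:gain}, this proves \eqref{eq:marginal}.

The vectors $u_ie_i$ are nonnegative and have disjoint supports. By submodularity, \eqref{eq:marginal} implies $\Psi(y+u)\le\Psi(y)+\Gamma$. Since $\la$ attains the maximum in $\Psi(y)$, we also have $\Psi(y)\le\ip\la y$. By \eqref{eq:sandwich},
\[
R_a(y+u)\le\ip\la y+\Lambda W+\Gamma .
\]
The first-order condition for $\la$ says that it maximizes $\ip\cdot{y+s}$ over $Q$. Hence $R_a(y+s)=\ip\la y+W$. Moreover $R_a(y+(u\wedge s))\ge\ip\la y$. Submodularity of $R_a$ gives
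\[
R_a(y+(u\vee s))\le R_a(y+u)+R_a(y+s)-R_a(y+(u\wedge s))\le\ip\la y+(\Lambda+1)W+\Gamma .
\]
Finally, $g(w)+\ip\la y=D_m(\la)$ and $\Lambda\ge1$.
\end{proof}

The next lemma bounds the total progress in a stage. It holds for every sequence of sampled indices.

\begin{lem}\label{lem:potential}
Suppose that a stage starts from a $\Delta$-certificate.
\begin{enumerate}
\item[(i)] If $w',w''$ are the minimizers in \eqref{eq:sub} at an earlier and a later moment of the stage, with potentials $\Phi',\Phi''$, then $\frac\mu2\|w''-w'\|^2\le\Phi''-\Phi'$.
\item[(ii)] The total increase of $\Phi$ and the sum of the realized gains $\gamma$ are both at most $2\Delta$. Throughout the stage, $W\le3\beta\Delta$.
\item[(iii)] Exactly $7S$ epochs are accepted.
\end{enumerate}
\end{lem}

\begin{proof}
A cut cannot decrease $P$. Increasing some $\omega_i$ by $\eta$ decreases $P$ by at most $\Lambda\eta$ at every point. So the $\mu$-strongly convex function $P+\Lambda W$, whose minimum is $\Phi$, never decreases at any point. This proves (i). It also shows that each step increases $\Phi$ by at least its gain.

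Let $(x,a,m)$ be the input, and let $Z$ be the increase of $\Phi$ up to some moment. Since $a\in Q$, \eqref{eq:sandwich} shows that the initial potential is at least $D_m(a)\ge F^\star-\Delta$. At most $p$ coefficients are nonzero initially, so $W\le\beta(\Delta+Z)$. From $\Phi\le F^\star+\Lambda W$ we get $Z\le\Delta+(\Delta+Z)/48$. Hence $Z\le2\Delta$, which proves (ii).

By (i) and (ii), fewer than $S$ of the $8S$ epochs increase $\Phi$ by more than $2\Delta/S$. This proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stage}]
Let $(x,a,m)$ be the input and $(x^+,a^+,m^+)$ the output. Write $\xi=\xi(a,\Delta)$ and $\xi^+=\xi(a^+,\Delta/2)$. A subscript $t$ marks the quantities of Lemma~\ref{lem:step} at step $t$. A bar denotes the mean over the $7Sn$ steps of the accepted epochs. Then $a^+=\bar\la$ and $x^+=\frac18x+\frac78\bar w$.

Call index $i$ \emph{heavy} at step $t$ if $\la_{t,i}>\sigma_n/(64T)$. Call it \emph{violated} if it is not heavy and $h_{t,i}>s_{t,i}/2$. Since $T\ge\sigma_n\kappa$, we have $\sigma_n/(64T)\le1/(2\kappa)$. By \eqref{eq:stepa} and $a\le8\la_t$,
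\begin{align}
i\text{ heavy}&\ \Longrightarrow\ \sigma_nh_{t,i}\le128T\gamma_{t,i},\label{eq:heavy}\\
i\text{ violated}&\ \Longrightarrow\ a_i\le\frac{\sigma_n}{8T},\quad a_ih_{t,i}\le16\gamma_{t,i},\quad\gamma_{t,i}\ge\frac{\omega_{t,i}}4.\label{eq:viol}
\end{align}

\emph{Step 1: gains are small and violations are rare.}
Apply Lemma~\ref{lem:conc} to $X_t=\gamma_{t,i_t}/(2\Delta)$ with $C=1$. It gives $\sum_t\Gamma_t\le8n\Lambda\Delta$, except with probability $e^{-\Lambda}$.

Now fix $i$. If $i$ is ever violated, then $\omega_i$ starts at $\beta\Delta/p$, and it never exceeds $3\beta\Delta$. Each time $i$ is sampled while violated, $\omega_i$ grows by a factor of at least $1+\beta/4$. This happens at most $8\ln(3p)/\beta\le384\Lambda^2$ times. Apply Lemma~\ref{lem:conc} to the indicators of these events. Except with probability $e^{-\Lambda}$, index $i$ is violated at no more than $770n\Lambda^2$ steps.

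Let $H_i$ be the fraction of accepted steps at which $i$ is violated. With probability at least $1-(n+1)e^{-\Lambda}$,
\begin{equation}\label{eq:good}
\bar\Gamma\le\frac{2\Lambda\Delta}S,\qquad H_i\le\frac{110\Lambda^2}S\le\frac1{100}\quad\text{for all }i .
\end{equation}
We assume \eqref{eq:good} from now on.

\emph{Step 2: an upper bound on the losses at $x^+$.}
Define
\begin{align*}
z_{t,i}&=y_{t,i}+\max\{u_{t,i},s_{t,i}\}+h_{t,i}\,\mathbb I\{i\text{ heavy}\},\\
s'_{t,i}&=\tfrac12s_{t,i}\,\mathbb I\{i\text{ not violated}\},\\
U_{t,i}&=\min\{h_{t,i},\,b_{t,i},\,2\kappa\Delta/S^2\}\,\mathbb I\{i\text{ violated}\}.
\end{align*}
Consider a step $t$ of an accepted epoch, with $\hat x$, $\tau$ and $w_{\rm old}$ as at the start of that epoch. We claim that
\begin{equation}\label{eq:lookahead}
\ell\big((1-\tau)\hat x+\tau w_t\big)\le(1-\tau)\ell(\hat x)+\tau(z_t-s'_t+U_t).
\end{equation}
If $i$ is not violated, then $\ell_i(w_t)\le z_{t,i}-s_{t,i}/2$, and convexity gives coordinate $i$ of \eqref{eq:lookahead}.

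If $i$ is violated, we have two bounds. The first follows from convexity and $\ell_i(w_t)\le z_{t,i}+\min\{h_{t,i},b_{t,i}\}$. For the second, the tangent added in Line~\ref{line:full} is at most $\ell_i(\hat x)$ at $\hat x$ and at most $y_{t,i}\le z_{t,i}$ at $w_t$. By smoothness,
\[
\ell_i\big((1-\tau)\hat x+\tau w_t\big)\le(1-\tau)\ell_i(\hat x)+\tau\Big(z_{t,i}+\frac{L\tau}2\|w_t-w_{\rm old}\|^2\Big).
\]
The epoch is accepted and $\tau\le1/S$, so Lemma~\ref{lem:potential}(i) gives $\frac{L\tau}2\|w_t-w_{\rm old}\|^2\le2\kappa\Delta/S^2$. The smaller of the two bounds is \eqref{eq:lookahead}.

Average \eqref{eq:lookahead} over the epoch and use convexity on the left. Then multiply by $1/\tau=S+j+1$ and sum over $j=0,\dots,7S-1$. The sum telescopes to
\begin{equation}\label{eq:telescope}
\ell(x^+)+\tfrac78\bar s'\le\tfrac18\ell(x)+\tfrac78\bar z+\tfrac78\bar U .
\end{equation}

\emph{Step 3: the new margin.}
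Suppose $a_i^+\le\sigma_n/(8T)$. Then $a_i\le\sigma_n/T$, so $\omega_{t,i}\ge\beta\Delta/p$ at every step. By the Cauchy--Schwarz inequality,
\[
a_i^+\bar s'_i\ge\Big(\overline{\sqrt{\la_is'_i}}\Big)^2\ge(1-H_i)^2\frac{\beta\Delta}{2p}.
\]
With \eqref{eq:good}, this gives $\frac78\bar s'_i\ge\beta\Delta/(4pa_i^+)=\xi_i^+$. For the other indices $\xi_i^+=0$. Put $E=(\bar U-\xi/8)_+$. Then \eqref{eq:telescope} implies
\begin{equation}\label{eq:vector}
\ell(x^+)+\xi^+\le\tfrac18(\ell(x)+\xi)+\tfrac78\bar z+E .
\end{equation}

\emph{Step 4: the remainder $E$ is sparse and small.}
By \eqref{eq:viol} and \eqref{eq:good}, $\sum_ia_i\bar U_i\le16\bar\Gamma\le32\Lambda\Delta/S$. If $E_i>0$, then $i$ was violated at some step. In that case $a_i\le\sigma_n/(8T)$, so $p=p(T)$ and $a_i\bar U_i>\beta\Delta/(16p)$. The number of such indices is at most
\[
\frac{32\Lambda\Delta}S\cdot\frac{16p}{\beta\Delta}=\frac{24576\Lambda^2p}S\le\frac pT .
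\]
Thus $E$ has at most $k=k(T)$ nonzero entries.

By the Cauchy--Schwarz inequality, $\bar U_i^2\le H_i\,\overline{b_i^2}$. Also $G^2/\mu=K^2\mu\ep\le4K^2\Delta$. Therefore
\begin{align*}
\|E\|^2&\le\frac{110\Lambda^2}S\cdot\frac{8G^2}\mu\,\bar\Gamma\le\frac{7040\Lambda^3K^2\Delta^2}{S^2}\le\Big(\frac{K\Delta}{8T}\Big)^2,\\
\|E\|_\infty&\le\frac{110\Lambda^2}S\cdot\frac{2\kappa\Delta}{S^2}\le\frac{\kappa\Delta}{8T^3}.
\end{align*}
Since $T$ satisfies \eqref{eq:cond},
\begin{equation}\label{eq:RE}
R(E)\le\min\big\{\|\sigma\|_{2,k}\|E\|,\ \|\sigma\|_{1,k}\|E\|_\infty\big\}\le\Delta/8 .
\end{equation}

\emph{Step 5: the new certificate.}
Vectors in $Q$ have entries at most $\sigma_n$, and $2\Lambda W\le\Delta/8$ by Lemma~\ref{lem:potential}(ii). The models only increase. So \eqref{eq:stepb} and \eqref{eq:heavy} give
\[
g(w_t)+R_a(z_t)\le D_{m^+}(\la_t)+\Delta/8+129T\Gamma_t .
\]
We average this inequality. The functions $g$ and $R_a$ are convex, $D_{m^+}$ is concave, and $129T\bar\Gamma\le\Delta/8$. Hence
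\begin{equation}\label{eq:avg}
g(\bar w)+R_a(\bar z)\le D_{m^+}(a^+)+\Delta/4 .
\end{equation}
The input model is convex and satisfies $m(w_t)\le z_t$, so $D_m(a)\le g(\bar w)+\ip a{\bar z}$. We apply $R$ to \eqref{eq:vector} and use \eqref{eq:cert}, \eqref{eq:RE} and \eqref{eq:avg}:
\begin{align*}
g(x^+)+R(\ell(x^+)+\xi^+)&\le\tfrac18\big(D_m(a)+\Delta\big)+\tfrac78\big(g(\bar w)+R(\bar z)\big)+\Delta/8\\
&\le g(\bar w)+R_a(\bar z)+\Delta/4\\
&\le D_{m^+}(a^+)+\Delta/2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We first check that the initial triple is a $\Delta_0$-certificate. Strong convexity gives
\[
D_m(\one/n)\ge g(x_0)+\frac1n\sum_i\ell_i(x_0)-\frac{G^2}{2\mu}=F(x_0)-\frac{\Delta_0}2 .
\]
The margin $\xi(\one/n,\Delta_0)$ is nonzero only if $1/n\le\sigma_n/(8T)$. In that case $p=n$, and the margin equals $(\beta\Delta_0/2)\one$. So \eqref{eq:cert} holds in either case.

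Every stage has $\Delta\ge2^{-(M-1)}\Delta_0\ge\mu\ep/4$. By Lemma~\ref{lem:stage}, all stages succeed except with probability $M(n+1)e^{-\Lambda}\le\delta4^{-M}$. On success, $F(x)-F^\star\le2^{-M}\Delta_0\le\mu\ep/4$, and hence $\|x-w^\star\|^2\le\ep/2$.

In every run, $x$ is a convex combination of $x_0$ and points $w_t$. These points and $w^\star$ lie within $G/\mu$ of $x_0$, so $\|x-w^\star\|^2\le4K^2\ep$. Since $2^M\ge4K^2$ and $K\ge1$,
\[
\ex\|x-w^\star\|^2\le\frac\ep2+\frac{4K^2\ep}{16K^4}\le\ep .
\]
Finally, $M\le\Lambda$, so the number of samples is $n+16MSn=O(nT\Lambda^3)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:rates}]
If $n\sigma_n\le B$, then
\begin{equation}\label{eq:norms}
\frac{\sqrt k}n\le\|\sigma\|_{2,k}\le\frac{B\sqrt k}n,\qquad\frac kn\le\|\sigma\|_{1,k}\le\frac{Bk}n .
\end{equation}
Since $k(T)\le n/T$, the first condition in \eqref{eq:cond} holds once $T^3\ge B^2K^2/n$. This proves the general bound.

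For ESRM, $\sigma_n/\sigma_1<e^\rho$, so $p(T)=0$ for $T\ge e^\rho$. For CVaR, $n\sigma_n\le1/\alpha$ and $\lfloor(1-\alpha)n\rfloor\le p(T)\le n$. For the Extremile, $1\le n\sigma_n\le r$ and $\sigma_1+\dots+\sigma_j=(j/n)^r$, so $\lfloor nT^{-1/(r-1)}\rfloor\le p(T)\le n(r/T)^{1/(r-1)}$.

Put $\zeta=1$ for CVaR and $\zeta=r/(r-1)$ for the Extremile. In both cases $\lfloor c_1nT^{-\zeta}\rfloor\le k(T)\le c_2nT^{-\zeta}$, with positive constants depending only on $\alpha$ or $r$. Let
\[
X=\min\{(K^2/n)^{1/(2+\zeta)},\ \kappa^{1/(3+\zeta)}\}.
\]
The upper bounds in \eqref{eq:norms} give $T_\sigma=O(1+X)$.

Conversely, let $\kappa\le n$ and $1\le T\le c_3X$ with $c_3\le1$. Then $nT^{-\zeta}\ge\kappa T^{-\zeta}\ge c_3^{-3}$. For a small enough constant $c_3$ we thus have $k(T)\ge c_1nT^{-\zeta}/2$, and the lower bounds in \eqref{eq:norms} show that both conditions in \eqref{eq:cond} fail. Hence $T_\sigma=\Omega(1+X)$.
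\end{proof}

\section{Examples for the Lower Bound}

We construct a chain of $J$ layers in which each layer stays invisible until a constant fraction of the previous one has been sampled. Apart from the problem data, the notation of this appendix is independent of Appendix~A.

\begin{lem}\label{lem:hard}
Let $J\ge2$ be even and let $\nu$ be a positive integer. Put $k=\nu J$, $q=\|\sigma\|_{1,k}/k$ and $p_0=640kJ$. Suppose that
\begin{enumerate}
\item[(i)] $\nu\ge3840J\ln n$ and $p_0\le n$;
\item[(ii)] the mean of the $p_0$ smallest weights is at most $q/(32J)$;
\item[(iii)] $Kq\sqrt k\ge1920J$ and $\kappa qk\ge10240J^3$.
\end{enumerate}
Then every algorithm that samples obliviously and makes at most $nJ/128$ queries has $\ex\|x-w^\star\|^2>\ep$ on some instance satisfying Assumption~\ref{as:basic}.
\end{lem}

\begin{proof}
\emph{Step 1: the instance.}
Let $A=320J$, and write $[j]=\{1,\dots,j\}$. Take a maximal set $\mathcal C\subseteq[A]^\nu$ in which distinct words agree in fewer than $2\nu/A$ positions. By the Chernoff bound, a uniform word agrees with a fixed word in at least $2\nu/A$ positions with probability at most $e^{-\nu/(3A)}$. Maximality gives $|\mathcal C|\ge e^{\nu/(3A)}\ge n^4$.

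For $c\in\mathcal C$ and $b\in\{0,1\}^\nu$, let $y(c,b)\in\R^{[\nu]\times[A]\times\{0,1\}}$ be the unit vector with entries $\nu^{-1/2}$ at the coordinates $(j,c_j,b_j)$, $j\in[\nu]$. Then
\begin{equation}\label{eq:code}
\ip{y(c,b)}{y(c',b')}\le2/A\qquad\text{whenever }c\ne c'.
\end{equation}
The variable $w$ consists of $J$ blocks $(u^t,y^t)$, with $u^t\in\R^{\mathcal C}$. Let $\mathcal K$ be the set of $w$ whose blocks all lie in the convex hull of the points $(e_c,y(c,b))$. Let $\mathcal P$ be the Euclidean projection onto $\mathcal K$. The regularizer is
\[
g(w)=\frac{\mu_0}2\|w\|^2\ \text{ on }\mathcal K,\qquad g=\infty\ \text{ outside }\mathcal K,\qquad\mu_0=\frac{q\nu}{32J}.
\]

Draw hidden pairs $(c^t,b^t)$, $t\in[J]$, independently and uniformly. Define the affine functions
\[
\phi_0=\tfrac14,\qquad\phi_t(w)=\ip{y(c^t,b^t)}{y^t}-\tfrac34u^t_{c^t},\qquad\chi_t(w)=\phi_{t-1}(w)+\tfrac34u^t_{c^t}-\frac8A .
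\]
For $t\ge1$, $\phi_t$ depends only on block $t$ and is $\frac54$-Lipschitz, and $\chi_t$ is $2$-Lipschitz. Put $\psi_0=2\operatorname{dist}(\cdot,\mathcal K)$ and $\psi_t=\max\{\psi_0,\chi_t\}$. For $0\le t\le J$, the Moreau envelope
\[
\tilde\psi_t(w)=\min_v\Big\{\psi_t(v)+\frac A2\|v-w\|^2\Big\}
\]
is nonnegative, convex, $2$-Lipschitz and $A$-smooth, and $\psi_t-2/A\le\tilde\psi_t\le\psi_t$.

There are $p_0$ \emph{labels} $(t,j,\theta,\iota)\in[J]\times[\nu]\times[A]\times\{0,1\}$. Such a label belongs to layer $t$. It is \emph{active} if $(\theta,\iota)=(c^t_j,b^t_j)$. Its loss is
\[
\tilde\psi_t(w)-\sqrt\nu\,y^t_{j,\theta,\iota}\ \text{ if it is active},\qquad\tilde\psi_0(w)-\sqrt\nu\,y^t_{j,\theta,\iota}\ \text{ otherwise}.
\]
Assign the labels to indices in $[n]$ by an independent, uniformly random injection. All other indices get the zero loss.

Assumption~\ref{as:basic} holds with constants $G_0=3\sqrt\nu$, $L_0=A$ and $\mu_0$. Put $\ep_0=J/400$. By (iii),
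\[
\frac{G_0}{\mu_0\sqrt{\ep_0}}=\frac{1920J}{q\sqrt k}\le K,\qquad\frac{L_0}{\mu_0}=\frac{10240J^3}{qk}\le\kappa .
\]
Replace $g$ and each loss $f$ by $(\mu\ep/\mu_0\ep_0)f(\sqrt{\ep_0/\ep}\,\cdot)$. This gives an instance with constants $G,L,\mu$ and multiplies squared distances by $\ep/\ep_0$. It therefore suffices to prove $\ex\|x-w^\star\|^2>\ep_0$ for the unscaled random instance.

\emph{Step 2: the minimizer is aligned with every layer.}
Let $w^\circ$ have blocks $(e_{c^t},y(c^t,b^t))$. Then $\phi_t(w^\circ)=\frac14$ for all $t$, and every loss is at most $0$ at $w^\circ$. Hence $F^\star\le g(w^\circ)=q\nu/32$.

Now let $w\in\mathcal K$ and $t\in[J]$. The mean of the $\nu$ active losses of layer $s$ is at least
\[
\chi_s(w)-\frac2A-\ip{y(c^s,b^s)}{y^s}=\phi_{s-1}(w)-\phi_s(w)-\frac{10}A .
\]
Since $10J/A=1/32$, the active losses of layers $1,\dots,t$ sum to at least $\nu(\frac7{32}-\phi_t(w))$. The losses of the other labels sum to at least $-\nu J$.

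Give each of the first $\nu t$ losses the mean $q_t\ge q$ of the $\nu t$ largest weights. Give each other label the mean of the $p_0-\nu t$ smallest weights, which is at most $q/(32J)$ by (ii). Give the remaining weights to the zero losses. This vector lies in $\Pi_\sigma$, so
\[
F(w)\ge q_t\nu\Big(\frac7{32}-\phi_t(w)\Big)-\frac{q\nu}{32}.
\]
Comparing with $F^\star\le q\nu/32$, we obtain
\begin{equation}\label{eq:aligned}
\phi_t(w^\star)\ge\frac5{32}\qquad\text{for every }t\in[J].
\end{equation}

\emph{Step 3: when a layer is invisible.}
Suppose that $\chi_s(\mathcal Pw)\le-4/A$. Let $v$ attain the minimum in $\tilde\psi_0(w)$, so that $\|v-w\|\le2/A$. Then
\[
\chi_s(v)\le\chi_s(\mathcal Pv)+\psi_0(v)\le\chi_s(\mathcal Pw)+\frac4A+\psi_0(v)\le\psi_0(v).
\]
Since $\psi_s\ge\psi_0$ everywhere, $v$ also attains the minimum in $\tilde\psi_s(w)$. The two envelopes therefore have the same value and the same gradient $A(w-v)$ at $w$. A query at $w$ to layer $s$ is answered as if its label were inactive.

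\emph{Step 4: the algorithm advances slowly.}
Fix the seed, and with it the index sequence. After adding unused queries, we can split the queries into $J/2$ consecutive windows of length $\lfloor n/32\rfloor$. We regard the output as one more point of the last window. Consider the \emph{truncated run}, in which window $t$ treats all labels of layers $s>t$ as inactive.

Call a position $j\in[\nu]$ \emph{exposed} in window $t$ if that window queries one of the labels $(t,j,c^t_j,0)$ and $(t,j,c^t_j,1)$. The set of exposed positions depends only on $c^t$ and the injection. Its size is at most a hypergeometric variable with $2\nu$ draws and mean at most $\nu/16$. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, it exceeds $\nu/8$ with probability at most $e^{-\nu/256}$.

Condition on the injection, on $(c^s,b^s)$ for $s<t$, on $c^t$, and on the exposed bits of $b^t$. These data determine all answers of the truncated run through window $t$, because $\tilde\psi_t$ does not depend on $b^t$. The other bits of $b^t$ and all later pairs remain independent and uniform. Suppose that at most $\nu/8$ positions are exposed. Take any point $w$ of window $t$, and write each block $(u^s,y^s)$ of $\mathcal Pw$ as a fixed mixture of the points $(e_c,y(c,b))$.

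For $s>t$, at most $A$ entries of $u^s$ exceed $1/A$. So $u^s_{c^s}\le1/A$, except with probability $A/n^4$. In that case \eqref{eq:code} gives $\phi_s(\mathcal Pw)\le\frac14u^s_{c^s}+2/A\le3/A$.

For block $t$, let $\pi_j$ be the law of bit $b_j$ in the mixture, conditioned on the word $c^t$. If $u^t_{c^t}=0$, choose $\pi_j$ arbitrarily. By \eqref{eq:code},
\[
\phi_t(\mathcal Pw)\le u^t_{c^t}\Big(Z-\frac34\Big)+\frac2A,\qquad Z=\frac1\nu\sum_{j=1}^\nu\pi_j(b^t_j).
\]
The terms for unexposed positions are independent, lie in $[0,1]$ and have mean $\frac12$. Thus $\ex Z\le\frac9{16}$. By Hoeffding's inequality, $Z\le\frac34$ except with probability $e^{-\nu/16}$, and then $\phi_t(\mathcal Pw)\le2/A$.

There are at most $nJ$ points, and $J^2A\le n$. All the exceptional events together have probability at most
\[
Je^{-\nu/256}+nJ\Big(\frac{JA}{n^4}+e^{-\nu/16}\Big)\le\frac14 .
\]
Outside them, every point $w$ of every window $t$ satisfies, for all $s>t$,
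\[
\chi_s(\mathcal Pw)\le\frac3A+\frac3{4A}-\frac8A\le-\frac4A .
\]
By Step~3 and induction over the queries, the true run then equals the truncated run. Its output satisfies $\phi_s(\mathcal Px)\le3/A\le1/32$ for all $s>J/2$. By \eqref{eq:aligned}, each of these $J/2$ blocks of $\mathcal Px$ is at distance at least $\frac45\cdot\frac18=\frac1{10}$ from the same block of $w^\star$. Hence $\|x-w^\star\|^2\ge\|\mathcal Px-w^\star\|^2\ge J/200$.

This holds with probability at least $\frac34$ for every seed. Averaging over the seed gives $\ex\|x-w^\star\|^2\ge3J/800>\ep_0$, so the same inequality holds for some fixed instance.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $T=T_\sigma-1\ge T_\sigma/2$. Both conditions in \eqref{eq:cond} fail at $T$, so
\begin{equation}\label{eq:fail}
K\sigma_n\sqrt{k(T)}>T,\qquad\kappa\sigma_nk(T)>T^3 .
\end{equation}
Let $J$ be the largest even integer not exceeding $10^{-4}T/(B\sqrt{\ln n})$. This quantity is at least $2$, so $J\ge2$ and $J=\Omega(T_\sigma/(B\sqrt{\ln n}))$. Put $\nu=\lfloor k(T)/J\rfloor$ and $k=\nu J$. We check the conditions of Lemma~\ref{lem:hard}, using $B\ge1$ and $T\ge10^4BJ$.

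Since $\kappa\sigma_n\le2BT$, \eqref{eq:fail} gives $k(T)>T^2/(2B)\ge\frac12\cdot10^8J^2\ln n$. Thus $\nu\ge3840J\ln n$ and $k\ge k(T)/2$. Also $p_0=640kJ\le k(T)T\le p(T)\le n$. This proves (i).

We have $q\ge1/n\ge\sigma_n/B$. Since $p_0\le p(T)$, the mean of the $p_0$ smallest weights is at most $\sigma_n/T\le Bq/T\le q/(32J)$. This proves (ii).

Finally, \eqref{eq:fail} gives $Kq\sqrt k\ge T/(\sqrt2B)\ge1920J$ and $\kappa qk\ge T^3/(2B)\ge10240J^3$. This proves (iii). Lemma~\ref{lem:hard} now gives the lower bound $nJ/128=\Omega(nT_\sigma/(B\sqrt{\ln n}))$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem{bubeck19} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem{ch22} Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. \emph{NeurIPS}, 2022. arXiv:2203.13225.
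\bibitem{cjjs21} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. \emph{COLT}, 2021.
\bibitem{cjjs24} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. \emph{SODA}, 2024. arXiv:2311.10886.
\bibitem{ckmst} P. Christiano, J. A. Kelner, A. M\k{a}dry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. \emph{STOC}, 2011.
\bibitem{clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.
\bibitem{dp19} D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Mathematical Programming}, 178, 2019.
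\bibitem{sorel} Y. Ge and R. Jiang. SOREL: A stochastic algorithm for spectral risks minimization. arXiv:2407.14618, July 2024. Conference version in \emph{ICLR}, 2025.
\bibitem{gn15} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31(1), 2015.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
\bibitem{lan15} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Mathematical Programming}, 149, 2015.
\bibitem{lz23} G. Lan and Z. Zhang. Optimal methods for convex risk-averse distributed optimization. \emph{SIAM Journal on Optimization}, 33(3), 2023. arXiv:2203.05117.
\bibitem{levy20} D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. \emph{NeurIPS}, 2020.
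\bibitem{miso} J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM Journal on Optimization}, 25(2), 2015.
\bibitem{drago} R. Mehta, J. Diakonikolas, and Z. Harchaoui. Drago: Primal-dual coupled variance reduction for faster distributionally robust optimization. \emph{NeurIPS}, 2024.
\bibitem{mdh25} R. Mehta, J. Diakonikolas, and Z. Harchaoui. Efficient methods for min-max optimization with dual-linear coupling. arXiv:2507.06328, 2025; revised 2026.
\bibitem{prospect} R. Mehta, V. Roulet, K. Pillutla, and Z. Harchaoui. Distributionally robust optimization with bias and variance reduction. \emph{ICLR}, 2024.
\bibitem{lsvrg} R. Mehta, V. Roulet, K. Pillutla, L. Liu, and Z. Harchaoui. Stochastic optimization for spectral risk measures. \emph{AISTATS}, 2023.
\bibitem{ox21} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185, 2021.
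\bibitem{ru00} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2, 2000.
\bibitem{sdca} S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14, 2013.
\bibitem{topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2), 1978.
\bibitem{ws16} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\end{document}
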